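\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}

\begin{document}

\title{A Loose Cap on the Number of Peers Cures the Missing Piece Syndrome for Files with Many Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the peer-to-peer model of Hajek and Zhu, a file has $K$ pieces. Empty peers arrive at rate $\lambda$, contact random peers at rate $\mu$ to download random useful pieces, and leave when they are done. The system is transient if $\lambda$ exceeds the seed rate $U_s$, because one piece becomes rare and the peers lacking it accumulate. We ask what happens if the number of peers is capped at $M$. Unlike an overloaded queue, the system need not sit at its cap. Let $n=\lambda K/\mu$ with $\lambda\ge U_s$, and let $K$ exceed a constant that depends on $U_s/\mu$ and on a tolerance $\epsilon$, but not on $\lambda$. If $M$ lies between $n\log^3K$ and a small constant times $nK/\log K$, the equilibrium probability of being at the cap is exponentially small in $n$. With a waiting list for the excess peers, served at a suitable rate, the system is then positive recurrent and the mean time to obtain the file is at most $(1+\epsilon)K/\mu$. If instead $M\ge nK\log^3n$ and $\lambda\ge(1+\epsilon)U_s$, the syndrome returns and the throughput is at most $(1+\epsilon/2)U_s$.
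\end{abstract}

\section{Introduction}

A peer-to-peer swarm distributes a file by cutting it into $K$ pieces, which peers copy from one another and from a seed. Hajek and Zhu \cite{HZ} showed that the simplest such swarm does not scale. If peers arrive empty, make random contacts, and leave as soon as they have the file, the population tends to infinity whenever the arrival rate $\lambda$ exceeds the upload rate $U_s$ of the seed. The cause is the {\em missing piece syndrome}. Nearly all peers end up in a {\em one club}, whose members lack the same single piece, and a member that gets the piece leaves without passing it on. Neither more pieces, nor a larger contact rate $\mu$, nor a better choice among useful pieces raises the threshold.

Two kinds of remedy are known to give stability at every arrival rate. Both change what the peers do.
\begin{itemize}
\item {\em Lingering.} Peers stay after finishing, long enough to upload one more piece on average \cite{ZH}.
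\item {\em Declining useful transfers.} Peers gather information about which pieces are common and hold back some transfers of those pieces \cite{OAN,RPS,KMS}; see also \cite{BW}.
\end{itemize}

This paper leaves the peers and the seed alone, and asks what happens if the state space is truncated, so that the swarm holds at most $M$ peers. Experience with overloaded queues suggests that the process will drift to the cap, stay there as a full one club, and turn away a fraction $1-U_s/\lambda$ of the arrivals. A tight cap might help by leaving no room for a one club. Our interest is in loose caps, which leave room for a one club far larger than the rest of the swarm.

A swarm in which every contact is useful holds about $n=\lambda K/\mu$ peers. The main result is that, for sufficiently large $K$ and every $\lambda\ge U_s$, any cap between $n\log^3K$ and a small constant times $nK/\log K$ removes the syndrome from the equilibrium. The cap is then almost never reached, although the system would be transient without it when $\lambda>U_s$. If the few excess peers are put on a waiting list, no peer is lost, no useful transfer within the swarm is declined, and the mean download time is nearly the least possible. The required size of $K$ does not depend on $\lambda$. The upper end of the range is correct up to factors logarithmic in $n$: if $\lambda/U_s$ is bounded away from one, a cap above $nK\log^3n$ brings the throughput back to about $U_s$.

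Section \ref{sec:model} gives the model, the main proposition, and the intuition behind it. The two parts of the proposition are proved in Sections \ref{sec:bad} and \ref{sec:good}, using tools collected in the appendix. Section \ref{sec:disc} discusses other piece selection policies and the limits of the result.

The closest earlier work is that of de Souza e Silva et al.\ \cite{SLMT}. They solve a fixed-population model numerically for small swarms, observe that the throughput first rises and then falls with the population, and suggest admission control. The idea of limiting admissions is thus theirs. We know of no earlier proof that a cap stabilizes the model at high arrival rates, and of no earlier estimate of how large the cap may be.

Zhu and Hajek \cite{ZH} remark that a transient swarm can behave well for a long time, and propose studying for how long. Menasch\'e et al.\ \cite{Men} estimate, in an approximate model, the chance that the peers jointly hold every piece, and Massouli\'e and Vojnovi\'c \cite{MV} obtain nearly optimal download times in a fluid model whose peers arrive with a piece. One of our lemmas is a longevity bound. Longevity alone says nothing about equilibrium, and the main work here is to show that the capped swarm recovers, from an arbitrary state, much faster than it fails. Locating an equilibrium by comparing two exponentially small transition rates is the method of Freidlin and Wentzell \cite{FW}. The classification of peers in Section \ref{sec:bad}, the use of internal clocks, and the comparison with an $M/GI/\infty$ queue come from \cite{HZ}.

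\section{Model formulation and main result}\label{sec:model}

The swarm is that of \cite{HZ}, with parameters $K,\lambda,\mu,U_s$, together with an integer cap $M$.
\begin{itemize}
\item The {\em type} of a peer is the set of pieces it holds, a proper subset of $\{1,\dots,K\}$. The number of peers in the swarm is $N$.
\item Peers arrive empty, at the points of a Poisson process $A$ of rate $\lambda$.
\item At rate $\mu$ each peer contacts a peer chosen uniformly from all $N$. If the contacted peer has pieces that the first lacks, the first downloads one of them, chosen uniformly.
\item At rate $U_s$ the seed picks a peer uniformly and gives it a uniformly chosen piece that it lacks.
\item A peer departs when it has all $K$ pieces.
\item An arrival that finds $N<M$ is admitted at once. In the {\em loss system}, an arrival that finds $N=M$ is turned away.
\item In the {\em waiting system}, such an arrival joins a list, where it neither uploads nor downloads. While the list is nonempty and $N<M$, one peer is admitted from it at rate $\beta$.
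\end{itemize}
Thus a peer of type $c$ downloads a piece $i\notin c$ at rate
\begin{equation}\label{eq:rate}
\frac1N\Big(\frac{U_s}{K-|c|}+\mu\sum_{c'\ni i}\frac{x_{c'}}{|c'\setminus c|}\Big),
\end{equation}
where $x_{c'}$ is the number of peers of type $c'$. Both systems are irreducible Markov processes, and the loss system has finitely many states. Its {\em throughput} is the equilibrium rate of completed downloads. Logarithms are natural, and $n=\lambda K/\mu$.

\begin{prop}\label{prop:main}
Let $0<\epsilon<1$. There are constants $a,\gamma\in(0,0.01)$ and $K_0$, depending only on $\epsilon$ and $U_s/\mu$, such that the following holds for all $K\ge K_0$, $\lambda\ge U_s$ and $\beta\in[\gamma U_s,\gamma\lambda]$.

(i) If $\lambda\ge(1+\epsilon)U_s$ and $M\ge nK\log^3n$, the loss system has throughput at most $(1+\epsilon/2)U_s$, and the waiting system is not positive recurrent.

(ii) If $n\log^3K\le M\le a\,nK/\log K$, the waiting system is positive recurrent, and the mean time from arrival to departure, including time on the list, is at most $(1+\epsilon)K/\mu$. In the equilibrium of either system, with probability at least $1-e^{-an}$, there are at most $(1+\epsilon)n$ peers in the swarm and every piece is held by at least a fraction $10^{-10}$ of them. In particular, at most a fraction $e^{-an}$ of the arrivals find the swarm full.
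\end{prop}

Pieces are downloaded at total rate at most $\mu N+U_s$, and serving all arrivals takes $\lambda K$ downloads per unit time. So no cap below $n-U_s/\mu$ can work, and by Little's law no stable system has mean download time below $(K-1)/\mu$.

Here is the intuition. The capped swarm has two long-lived regimes. In the first, about $n$ peers are spread evenly over the stages of downloading. A peer with $l$ pieces passes on a given one of them with probability at least $1/l$ when contacted by a peer that lacks it. This turns out to be just enough for the holders of a rare piece to replace themselves. The probability is larger when the receiver lacks fewer than $l$ pieces, so a rare piece becomes more common. Ending this regime takes a fluctuation whose probability is exponentially small in $n$.

In the second regime a one club fills the swarm. Emptying it does not take $M$ lucky events. A newcomer that happens to get the missing piece first stays for about $K$ contacts and releases about $K$ members of the club. So about $M/K$ lucky newcomers suffice, which has probability $\exp(-O(M\log K/K))$. The equilibrium favors the regime that is harder to leave, and the balance tips near $M=nK$, up to logarithms. The role of the cap is to keep the one club from outgrowing this size. The proof must also handle all the states that resemble neither regime.

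From now on time is scaled so that $\mu=1$, and we write $u$ for the seed rate. Thus $n=\lambda K\ge uK$. Peers carry labels, so that they can be followed individually. Each downloads at rate at most $1+u/N$. The letters $C$ and $\kappa$ denote positive constants that depend only on $\epsilon$ and $u$; they may change from line to line unless they have subscripts. We take $K$ sufficiently large throughout. Terms $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$ and are uniform in $\lambda,\beta,M$ and the initial state.

\section{Proof of instability if the cap is too large}\label{sec:bad}

This section proves Proposition \ref{prop:main}(i). Assume $\lambda\ge(1+\epsilon)u$. We treat the loss system under the weaker assumption $M\ge\frac13nK\log^3n$, so that the conclusion also applies with $\lambda+\beta$ in place of $\lambda$. Set $\nu=M/K$ and $\xi=\epsilon/100$. Since $M\le\nu^2$ and $\nu\ge\frac13n\log^3n$,
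\begin{equation}\label{eq:nu}
n\log^2M=o(\nu).
\end{equation}
Relative to a piece $i$, the one club consists of the peers that lack only $i$. The other peers are {\em young}, and those holding $i$ are {\em infected}. Let $Y$ and $I$ be the numbers of young and infected peers, and let $D$ be the total number of pieces that the infected peers lack. A state is {\em trapped} if $N\ge M/2$ and $Y\le\xi\nu$ for some piece, which is then unique. In a trapped state:
\begin{itemize}
\item each young peer downloads from the one club at rate at least $1/2$;
\item members of the one club depart at total rate at most $u+I$;
\item peers become infected at total rate at most $(u+I)Y/N\le2\xi(u+I)/K$.
\end{itemize}

\begin{lemma}\label{lem:capture}
From any state, with probability at least $\exp(-Cn\log^2M)$, the process reaches by time $M^2$ a state with $N=M$ and $Y\le\xi\nu/2$ for some piece.
\end{lemma}

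\begin{lemma}\label{lem:hold}
There is $\kappa_1>0$ such that, from any such state and for any $T$, the process stays trapped throughout $[0,T]$ with probability at least $1-(1+T)e^{-\kappa_1\nu}$.
\end{lemma}

These lemmas imply part (i). Take $T=e^{\kappa_1\nu/2}$ and apply Lemma \ref{lem:capture} in successive intervals of length $M^2$. By \eqref{eq:nu} and Lemma \ref{lem:hold}, the state at time $T$ is untrapped with probability at most $e^{-\kappa_1\nu/3}$, whatever the initial state. The same bound therefore holds in equilibrium.

Put $D=I=0$ on untrapped states. In a trapped state the drift of $D$ is at most $-I/2+2\xi(u+I)$, and in equilibrium the mean drift is zero. Transitions into or out of the untrapped states occur at mean rate at most $2(\lambda+M+u)e^{-\kappa_1\nu/3}$, and $D\le KM$, so they contribute $o(1)$. Hence $E[I]\le5\xi u$. In a trapped state, each departure results from an upload by the seed, an upload by an infected peer, or a contact made by an infected peer. The throughput is therefore at most $u+2E[I]+o(1)\le(1+\epsilon/2)u$.

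While the list of the waiting system is nonempty, its swarm evolves as a loss system with arrival rate $\lambda+\beta$. The mean drift of the list under the equilibrium of that loss system is $\lambda$ minus its throughput, which is positive. By Lemma \ref{lem:qbd} the waiting system is not positive recurrent. It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:capture}]
Say that the swarm has {\em settled} if all its peers, if there are any, have the same type. We first show that with no arrivals and no seed it settles in mean time $O(K\log^2M)$.

Let $k$ be the least number of pieces held by a peer, and let $G$ be the set of the $g$ peers with $k$ pieces. A member of $G$ can download from every peer whose type differs from its own. Suppose $k=K-1$. Then each peer outside a largest type departs at rate at least $1/2$, and the number of such peers never increases, so the swarm settles in mean time $O(\log M)$.

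Suppose $k\le K-2$, and let $\sigma$ be the first time that the swarm has settled or at least $g/8$ members of $G$ have downloaded. If no type has more than $g/2$ members of $G$, then before $\sigma$ each unchanged member downloads at rate at least $1-(g/2)/(7g/8)=3/7$, so $E[\sigma]=O(1)$. Otherwise Lemma \ref{lem:split} applies to the majority type. In its notation, before $\sigma$ there are at least $\max(R,1)$ peers of other types, so $v\ge\max(R,1)/(2g)\ge(R+2)/(6g)$. Thus $E[\sigma]=O(\log M)$. After $O(\log M)$ such steps the swarm has settled or $k$ has increased, which proves the claim.

The arrival and seed clocks are both silent for a time $t$ with probability at least $e^{-2\lambda t}$. So, with probability at least $\exp(-Cn\log^2M)$, the following happens within time $CK\log^2M$.
\begin{enumerate}
\item Both clocks are silent and the swarm settles. Some piece is now held by no peer.
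\item The seed is silent for time $20K\log M$. Nobody can depart, and $N$ reaches $10n\log M$.
\item Both clocks are silent and the swarm settles again.
\item While the common type lacks two or more pieces, the seed makes one upload in a period of length $1/u$ without arrivals. Both clocks are then silent for time $C\log M$, and the new piece reaches all peers.
\end{enumerate}
In the last step the piece spreads as a simple epidemic, with mean duration $O(\log M)$, so each of the at most $K$ repetitions has probability at least $e^{-C\lambda\log M}$. The outcome is a swarm of at least $10n\log M$ peers, all in the one club of some piece $i$.

Restart time, and consider the modified process in which uploads of $i$ from the seed to young peers have no effect. It has no infected peers. Let $Z_t$ count the ticks of the seed. Since $\lambda-u\ge\epsilon\lambda/2$, the bound \eqref{eq:kingman} shows that $A_t-Z_t\ge\epsilon\lambda t/4-n$ for all $t$, with probability $1-o(1)$. Combining this with Lemma \ref{lem:young}, with probability $1-o(1)$ we have
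\[
N_t\ge9n\log M+\epsilon\lambda t/4\quad\text{and}\quad Y_t\le n\log M
\]
until the cap is reached. That happens by time $4M/(\epsilon\lambda)$, and then $Y\le\xi\nu/2$ by \eqref{eq:nu}. The suppressed uploads have rate at most $uY/N$. On this event, the likelihood of a path under the original process, relative to the modified one, is therefore at least $\exp(-\int uY_t/N_t\,dt)\ge\exp(-Cn\log^2M)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hold}]
By Lemma \ref{lem:young}, the probability of leaving the trapped states by time $T$ because $Y$ exceeds $\xi\nu$ is at most $(1+T)e^{3n}2^{-\xi\nu/2}$.

For the other way out, let $\Phi=(D-N/10)/K$ and let $Q$ be the generator. An infection raises $\Phi$ by at most $1$, and a download by an infected peer lowers it by at least $0.9/K$. In a trapped state with $N<M$, the three rate bounds above give
\[
Ke^{-\Phi}Qe^{\Phi}\le-(1-o(1))\Big(\frac{\lambda}{10}+0.45I\Big)+\Big(\frac1{10}+4\xi+o(1)\Big)(u+I)\le0 .
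\]
An excursion below the cap starts with $\Phi\le\xi\nu-\nu/10+1$, while $N<M/2$ requires $\Phi\ge-\nu/20$. By optional stopping, a given excursion leaves the trapped states in this way with probability at most $e^{1-\nu/25}$. The mean number of excursions by time $T$ is at most $(M+u)T$. The lemma now follows from \eqref{eq:nu}.
\end{proof}

\section{Proof of stability if the cap is moderate}\label{sec:good}

This section proves Proposition \ref{prop:main}(ii). The lemmas cover three processes at once: the waiting system, the loss system, and the loss system with arrival rate $\lambda+\beta$. In each of them, every point of $A$ that finds $N<M$ is an admission, and all other admissions occur at points of an independent Poisson process of rate $\beta$. The lemmas assume only that $n\log^3K\le M\le nK$. The constants are as follows.
\begin{itemize}
\item Let $\eta\le\min(10^{-6},\epsilon/20)$ be the reciprocal of an integer, and let $\gamma=\eta^3$ and $\delta=10^{-9}$. Multiples of $\eta K$ are called {\em grid times}.
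\item Let $m$ be the largest multiple of $4$ that is at most $K/\log^{10}K$.
\item Let $L=\log^2K$, $\tau_0=K/(4+4u)$, $\ell=m/(16+16u)$ and $h_0=\lfloor n/K^5\rfloor$.
\end{itemize}
Give a peer with $k$ pieces the weight
\[
w(k)=\omega\Big(\Big(1-\frac{k+m}{K}\Big)^+\Big),\qquad\text{where }\omega(y)=y+\frac{y^3}{2}.
\]
Let $H_i$ be the number of peers holding piece $i$, and let $W_i$ be their total weight, so that $W_i\le\frac32H_i$. A state is {\em regular} if $N\le(1+13\eta)n$ and
\begin{equation}\label{eq:profile}
\#\{\text{peers with at most $k$ pieces}\}\ge\lambda k-2\eta n\quad\text{for }0\le k\le K-1 .
\end{equation}
A regular state is {\em healthy} if $W_i\ge\delta n$ for all $i$, and {\em robust} if $W_i\ge2\delta n$ for all $i$.

\begin{lemma}\label{lem:persist}
There is $\kappa_0>0$ such that, for any initial state and any $T$, the following holds with probability at least $1-(1+T)e^{-\kappa_0n}$. If the state is robust throughout an interval of length $3K$ ending at some time $s\le T$, then it is healthy throughout $[s,T]$.
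\end{lemma}

\begin{lemma}\label{lem:recover}
There is $C_0$ such that, from any initial state, with probability at least
\[
\exp\big(-C_0M\log K/K-2n/\sqrt K\big),
\]
the state is robust throughout some interval of length $3K$ ending by time $n^4$.
\end{lemma}

These lemmas imply part (ii). Choose $a<0.01$ with $a\le\kappa_0/2$ and $a\le\kappa_0/(20C_0)$. The probability in Lemma \ref{lem:recover} is then at least $e^{-\kappa_0n/10}$. Take $T=e^{\kappa_0n/4}$ and apply that lemma in successive intervals of length $n^4$. Together with Lemma \ref{lem:persist}, this gives, for every initial state,
\begin{equation}\label{eq:p}
P\{\text{the state at time $T$ is not healthy}\}\le p:=e^{-0.7\kappa_0n}.
\end{equation}
The same bound holds in any equilibrium. In a healthy state $N\le(1+\epsilon)n<M$ and $H_i\ge\delta N/2$ for all $i$. Since Poisson arrivals see time averages, the assertions about the loss system follow.

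For the loss system with arrival rate $\lambda+\beta$, the equilibrium probability of $F=\{N=M\}$ is also at most $p$, and $\lambda p<\beta(1-p)$. By Lemma \ref{lem:qbd} the waiting system is positive recurrent and its list length $q$ has finite moments. So \eqref{eq:p} applies to its equilibrium too. Setting the mean drifts of $q$ and $q^2$ to zero yields
\[
\beta E[q]=(\lambda+\beta)E[q\mathbf 1_F]+\lambda P(F).
\]
Since $q_T\le q_0+A_T$, stationarity, \eqref{eq:p} and the Cauchy--Schwarz inequality give
\[
E[q\mathbf 1_F]\le pE[q]+\sqrt p\,(\lambda T+1).
\]
As $\sqrt p\,T=e^{-\kappa_0n/10}$ and $\lambda/\beta\le Cn$, it follows that $E[q]\le1$. Also $E[N]\le(1+13\eta)n+Mp$. By Little's law the mean time in the system is $E[N+q]/\lambda\le(1+\epsilon)K$. It remains to prove the two lemmas.

\subsection{Staying regular}

Lemma \ref{lem:recover} will be proved by studying an {\em assisted process}. This runs with the original rates, except that at certain stopping times the clock is stopped and finitely many transitions are {\em forced}. To force a transition of a given kind is to select one of that kind with probability proportional to its rate. The {\em price} is
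\[
\log\frac{\text{total rate of all transitions}}{\text{total rate of transitions of that kind}} .
\]
Lemma \ref{lem:price} converts prices into probabilities for the original process. The next lemma holds for any assisted process, including the original one, with time measured from any stopping time. We say that a statement holds {\em with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-\kappa n}$. Three more terms are needed.
\begin{itemize}
\item A time interval is {\em free} if $N<M$ throughout it and at most $n/\sqrt K$ transitions are forced in it.
\item A state is {\em diverse} if $\sum_{i\in S}H_i\ge N\sqrt K$ for every set $S$ of $m$ pieces.
\item An interval of length $\eta K$ is {\em clearing} if, of the peers that lack at most $m$ pieces at its start, all but at most $\eta n$ have departed by its end.
\end{itemize}

\begin{lemma}\label{lem:regular}
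Fix $t\ge2K$. W.o.p.\ the following holds. If $J=[t-2K,t+\eta K]$ is free, the state is diverse throughout $[t-2K,t]$, and $[t-\eta K,t]$ is clearing, then the state is regular throughout $[t,t+\eta K]$.
\end{lemma}

\begin{proof}
Each statement below is made on the event that the three hypotheses hold. By Poisson tail bounds and $\beta\le\eta^3\lambda$, w.o.p.\ the number of admissions in every subinterval of $J$ is within $\eta^2n$ of $\lambda$ times its length, and the seed ticks at most $10n$ times in $J$.

Call a peer admitted in $J$ {\em fast} if, during $J$ and at some age $b\le K$, it has made more than $b+\eta K$ downloads. A fast peer has made a forced download, or has received more than $\eta K/2$ pieces from the seed, or has a contact clock that ran more than $\eta K/2$ ahead of its age. There are $o(n)$ peers of the first two kinds. The third event has probability at most $e^{-\kappa K}$, independently for different peers. By \eqref{eq:bin}, w.o.p.\ at most $\eta^2n$ peers are fast.

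So if $[s-b,s]\subset J$ and $b+\eta K\le K-1$, then at time $s$ at least $\lambda b-2\eta^2n$ peers are present with at most $b+\eta K$ pieces. Taking $b=k-\eta K$ gives \eqref{eq:profile} on $[t,t+\eta K]$, the case $k\le\eta K$ being trivial. Taking $b=\eta K$ gives $N\ge\eta n/2$ on $J'=[t-2K+\eta K,t]$.

Next, cut $[t-2K,t]$ into blocks of length $\eta^2K$, and fix a set $S$ of $m$ pieces. In a diverse state, \eqref{eq:rate} shows that a peer with no piece of $S$ obtains one at rate at least $\sum_{i\in S}H_i/(NK)\ge K^{-1/2}$. At most $nK$ peers are present at the start of a block. By the clock comparison of the appendix, the number of them that still have no piece of $S$ at its end is dominated by a binomial variable with success probability $\exp(-\eta^2\sqrt K)$. By \eqref{eq:bin} it exceeds $\eta^2n$ with probability at most $e^{-n}$. There are $e^{o(K)}$ sets $S$, and at most $2\eta^2n$ admissions per block. So w.o.p., at all times in $J'$ and for all $S$, at most $3\eta^2n$ peers have no piece of $S$.

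It follows that during $J'$ every peer lacking more than $m$ pieces downloads at rate at least $1-6\eta$. Let $s=t-(1+9\eta)K$. Since $(1-6\eta)(1+8\eta)\ge1+\eta$, a clock of that rate ticks $K$ times in $[s,t-\eta K]$ with probability at least $1-e^{-\kappa K}$. By \eqref{eq:bin}, w.o.p.\ all but $\eta n$ of the peers present at time $s$ have departed or lack at most $m$ pieces by time $t-\eta K$. The last interval is clearing, so all but $2\eta n$ of them have departed by time $t$. Counting the admissions since time $s$, on $[t,t+\eta K]$ we get
\[
N\le2\eta n+(1+10\eta)n+\eta^2n\le(1+13\eta)n. \qedhere
\]
\end{proof}

\subsection{Growth of a rare piece}

The next lemma assumes nothing about how the pieces are correlated among the peers.

\begin{lemma}\label{lem:drift}
Let $f$ be a decreasing $C^1$ function on $[0,\infty)$ with $|f'(x)|\le1.001|f'(x')|$ whenever $|x-x'|\le3/2$. In any regular state with $W_i\le3\delta n$, the generator $Q$ satisfies
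\[
Qf(W_i)\le-|f'(W_i)|\,\frac{H_i+u}{100K}.
\]
\end{lemma}

\begin{proof}
By regularity, at most $2\cdot10^{-4}n$ peers have more than $(1-10^{-4})K$ pieces. Every other holder of $i$ has weight at least $10^{-4}/2$. Hence $H_i\le n/1000$.

Consider a holder of $i$ with $xK$ pieces, and write $y_k=1-k/K$. It gives $i$ to a nonholder with $k$ pieces at rate at least $1/(NK\min(x,y_k))$, and this raises $W_i$ by $w(k+1)$. Its contribution to the upward drift of $W_i$ is thus at least
\begin{equation}\label{eq:gain}
\frac1{NKx}\sum_{\text{nonholders}}\Gamma(|c|),\qquad\text{where }\Gamma(k)=w(k+1)\max(1,x/y_k)
\end{equation}
and $c$ is the type of the nonholder. The function $\Gamma$ is nonincreasing, is at most $3/2$, and vanishes at $K-1$. Summing by parts and using \eqref{eq:profile}, the sum of $\Gamma(|c|)$ over all peers is at least $\lambda\sum_{k=1}^{K-1}\Gamma(k)-3\eta n$. Removing the holders lowers it by at most $0.0015n$. Moreover, $\Gamma(k)$ is within $2.5(m+1)/(Ky_k)$ of $\omega(y_k)\max(1,x/y_k)$, which is a bounded monotone function of $y_k$. So, uniformly in $x$,
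\[
\frac1K\sum_{k=1}^{K-1}\Gamma(k)=\int_0^1\omega(y)\max(1,x/y)\,dy+o(1)=\frac58+\frac{x^2}2+\frac{x^4}{24}+o(1).
\]
Therefore \eqref{eq:gain} is at least $\frac{0.997}K\big(\frac5{8x}+\frac x2\big)$.

Put $z=1-x$. Then $\frac5{8x}+\frac x2=1+(z^2/2+1/8)/x$. The last term is at least $1/8$. It is also at least $z/(2x)\ge2z^2$, because $xz\le1/4$. Averaging these two bounds with weights $1/5$ and $4/5$,
\[
\frac5{8x}+\frac x2\ge1.025+1.6z^2\ge1.025\,\omega'(z).
\]
So the holder contributes at least $1.02\,\omega'(z)/K$ to the upward drift. The same computation with $x=1$ shows that the seed contributes at least $1.02\,u/K$.

The holder itself downloads at rate at most $1+u/N\le1.001$, and each download lowers $W_i$ by at most $\omega'(z)/K$. All jumps of $W_i$ have size at most $3/2$. The lemma follows because $\omega'\ge1$ and $1.02/1.001-1.001^2>0.01$.
\end{proof}

\begin{corollary}\label{cor:cross}
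Suppose that forced transitions never lower any $W_i$, and let $j\in\{1,2\}$. The probability that during $[0,T]$ some $W_i$ passes from at least $(j+1)\delta n$ to below $j\delta n$, with the state regular throughout the passage, is at most $(1+T)e^{-\kappa n}$.
\end{corollary}

\begin{proof}
Take $f(x)=\exp(-x/10^4)$. After each jump of $W_i$ across $(j+1)\delta n$ from above, $f(W_i)$ is a supermartingale until $W_i$ returns to that level or regularity fails. The chance of falling below $j\delta n$ first is at most $2\exp(-\delta n/10^4)$. The mean number of such jumps, over all $i$, is at most $K(M+u)T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:persist}]
In a healthy state $H_i\ge\delta N/2$ for all $i$. So the state is diverse, and every peer downloads at rate at least $\delta/2$. Since $m=o(K)$, the clock comparison and \eqref{eq:bin} show that, for a fixed interval of length $\eta K$, w.o.p.
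\begin{equation}\label{eq:clear}
\text{the interval is clearing if the state is healthy throughout it.}
\end{equation}
Also, w.o.p.\ such an interval contains at most $n$ admissions. Discard the exceptional events of these two statements and of Lemma \ref{lem:regular}, for all grid times up to $T$, and that of Corollary \ref{cor:cross} with $j=1$.

Now use induction on the grid time $t$, starting from the last one not after $s$. If the state is healthy on $[t-2K,t]$, the hypotheses of Lemma \ref{lem:regular} hold, so it stays regular until $t+\eta K$. It was robust at time $s$, so by the corollary it stays healthy until $\min(t+\eta K,T)$.
\end{proof}

\subsection{Moving a group of peers at a low price}

The assistance comes in {\em rounds}. A round acts on a set $G$ of $g\ge\eta n$ peers and has a parameter $\tau\in[m,\tau_0]$. Let $\bar N=N+n$ at the start of the round, and assume $\bar N/g\le\log^3K$.
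\begin{itemize}
\item {\em Club round.} This is used if more than $g/2$ members of $G$ lack only one and the same piece $i$. Let $h=\lceil8\bar N/\tau\rceil$. Repeat the following $h$ times: force two of these members to download $i$ and depart, force two arrivals, and force an empty peer to download $i$. Then let the process run for time $\tau$.
\item {\em Ordinary round.} This is used otherwise. If more than $g/2$ members of $G$ have the same type, force $h_0$ different members of that type to download a piece. In any case, let the process run for time $C_1(\bar N/g)\log K$.
\end{itemize}
The forced transitions never take $N$ above its value at the start of the round.

\begin{lemma}\label{lem:round}
If $C_1$ is large enough, then with probability at least $1/2$, at least $g/8$ members of $G$ depart in a club round, and at least $g/8$ members download in an ordinary round. The price of a round is at most $C\log K$ times the number of transitions forced in it.
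\end{lemma}

\begin{proof}
A round lasts at most $K/4$, so $N\le\bar N$ throughout it with probability $1-o(1)$. Both $h$ and $h_0$ are $o(g)$.

In a club round the forcing creates $h$ holders of $i$ that have one piece each, and leaves at least $g/4$ of the members that lack only $i$. With probability $1-o(1)$, at least $h/2$ of the new holders stay for time $\tau$. Meanwhile each of those members departs at rate at least $h/(2\bar N)\ge4/\tau$. By the clock comparison and Markov's inequality, at least half of them depart with probability at least $1-2e^{-4}-o(1)$.

In an ordinary round let $\sigma$ be the first time that $g/8$ members have downloaded or $N>\bar N$. Suppose there is no majority type. Before $\sigma$ at least $7g/8$ members are unchanged, and each differs in type from at least $3g/8$ of these. Of two peers with different types, at least one can download from the other. So unchanged members download at total rate at least $g^2/(8\bar N)$, and $E[\sigma]\le2\bar N/g$. If there is a majority type, it lacks at least two pieces, and Lemma \ref{lem:split} applies with $R_0=h_0$ and $v\ge(u+R)/\bar N$. Since $(g+1)/(h_0+1)\le2K^6$, it gives $E[\sigma]\le C(\bar N/g)\log K$. Markov's inequality finishes both cases.

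For the price, note that the total rate is at most $2\lambda+N+u\le\bar N$. Number the repetitions in a club round $j=0,\dots,h-1$. In repetition $j$ at least $j$ peers hold $i$, and at least $j+1$ peers are empty when the last transition is forced. The three kinds of transition thus have rates at least
\[
\frac{g(u+j)}{4\bar N},\qquad\lambda,\qquad\frac{(j+1)(u+j)}{K\bar N}.
\]
The first bound also holds in an ordinary round after $j$ downloads have been forced. Each of the three is at least $K^{-3}(j+1)^2/\bar N$, so each price is at most $3\log K+2\log(\bar N/(j+1))$. Finally, $\sum_{j<h}\log(\bar N/(j+1))\le h\log(e\bar N/h)\le Ch\log K$. The same holds with $h_0$ in place of $h$ if $h_0\ge1$.
\end{proof}

\subsection{Making the swarm diverse}

The {\em band} consists of the peers that lack more than $m/4$ and at most $m/2$ pieces. A {\em band time} is a time at which the band has at least $2\lambda\ell$ members. These members hold half of every set of $m$ pieces. The next lemma shows that they hand enough of these pieces on to later arrivals.

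\begin{lemma}\label{lem:hop}
Let the stopping time $\zeta$ be a band time of an assisted process. With probability $1-O(1/K)$ the following holds. If $[\zeta,\zeta+11K]$ is free and $N\le4nL$ throughout it, then the state is diverse throughout $[\zeta,\zeta+10K]$.
\end{lemma}

\begin{proof}
Let $g=\lfloor\lambda\ell/2\rfloor$, which is of order $n/\log^{10}K$. Let $t_j=\zeta+j\tau_0$ for $0\le j\le\lceil10K/\tau_0\rceil+1$, a bounded range. Let $G_{-1}$ consist of $g$ members of the band at time $\zeta$. For $j\ge0$, let $G_j$ consist of the first $g$ peers that arrive at points of $A$ after $t_j$.

With probability $1-O(1/K)$, each $G_j$ is complete by time $t_j+\ell$, and at least $3g/4$ members of each $G_{j-1}$ are still present at time $t_j+2\ell$. Indeed, only $o(g)$ peers make a forced download. Apart from those, the downloads of a member of $G_{-1}$ up to that time are dominated by a Poisson variable of mean $m/8$, and those of a member of a later group by one of mean $K/4+m/8$.

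Put $r_{-1}=m/2$ and $r_j=r_{j-1}/\log^{30}K$, so that $g$ and all the $r_j$ are at least $K^{0.9}$. Fix a set $S$ of $m$ pieces. We show by induction that at least $g/2$ members of $G_j$ are present, each with at least $r_j$ pieces of $S$, throughout $[t_j+2\ell,t_{j+1}+2\ell]$. For $j=-1$ the interval is $[\zeta,\zeta+2\ell]$, and the claim holds by the definition of the band.

Given the claim for $j-1$, consider a member of $G_j$ with fewer than $r_{j-1}/2$ pieces of $S$. During $[t_j+\ell,t_j+2\ell]$ it gains pieces of $S$ at rate at least
\[
\frac{(g/2)(r_{j-1}/2)}{4nLK}\ge\frac{2r_j}{\ell}.
\]
By the clock comparison, the probability that more than $g/4$ members fail to collect $r_j$ pieces of $S$ is at most $2^g\exp(-\kappa r_jg)\le\exp(-K^{3/2})$. Otherwise the claim holds for $j$. The bound allows a union over all $j$ and the at most $2^K$ sets $S$. Thus at every time in $[\zeta,\zeta+10K]$ we have, for some $j$, that $\sum_{i\in S}H_i\ge gr_j/2\ge4nL\sqrt K$.
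\end{proof}

\subsection{Recovery from an arbitrary state}

\begin{proof}[Proof of Lemma \ref{lem:recover}]
We build an assisted process in three stages.

{\em Stage 1: reducing the population.} While $N>nL$, perform rounds on the set of all peers, with $\tau=\tau_0$. Let $V$ be the sum of $2K-|c|$ over all peers, so that $0\le V\le2KM$. A download lowers $V$ by at least $1$, a departure lowers it by at least $K$, and an admission raises it by $2K$. By Lemma \ref{lem:round}, the mean change of $V$ in a round begun with $N$ peers is at most
\begin{align*}
-N/16+8C_1n\log K&\le-N/20&&\text{for an ordinary round,}\\
-KN/16+2K(2\lambda\tau_0+2h)&\le-KN/20&&\text{for a club round.}
\end{align*}
So the sum of $N$ over the ordinary rounds has mean at most $40KM$, and the sum over the club rounds has mean at most $40M$. The mean number of rounds is therefore at most $80K^2$. A club round forces at most $CN/K$ transitions, so the mean number of forced transitions is at most $CM/K+80K^2h_0\le CM/K$. By Markov's inequality, with probability at least $1/2$ the stage lasts at most $CK^3$, forces at most $CM/K$ transitions, and has price at most $C_0M\log K/K$.

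{\em Bounds for the later stages.} Let $J^*$ be the interval of length $2KL$ that follows Stage 1. Stages 2 and 3 take place within it. If $N$ exceeds $4nL$ during $J^*$, we start no more rounds and count the attempt as failed. W.o.p.\ this does not happen, since it takes $3nL$ unforced admissions.

Under the rules below, $J^*$ contains $O(KL/m)$ club rounds, each forcing $O(nL/m)$ transitions, and $O(KL)$ ordinary rounds. At most $Kh_0$ other transitions are forced, at an average price of $O(\log K)$. So both the number of forced transitions in $J^*$ and their total price are at most $n/\sqrt K$. In particular, w.o.p.\ $J^*$ is free.

We also need a way to find band times. Give a peer that lacks $d$ pieces the score $\min(1,(4d/m-1)^+)$, and let $\Psi\le N$ be the total score. An admission raises $\Psi$ by $1$, a download by a member of the band lowers it by $4/m$, and nothing else changes it. Outside band times, and while $N<M$, its drift is therefore at least $\lambda-2\lambda\ell(1+u)4/m=\lambda/2$. Its martingale part over $J^*$, stopped if $N$ exceeds $4nL$, has variance $O(nL)$. By Doob's inequality that part stays within $n/10$ of zero with probability $1-o(1)$. So with probability $1-o(1)$,
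\begin{equation}\label{eq:band}
N_t\ge\frac{\lambda(t-s)}2-\frac n4\quad\text{whenever $[s,t]\subset J^*$ contains no band time.}
\end{equation}

{\em Stage 2: reaching a band time.} Measure time from the start of $J^*$, and let $T_2=KL$. Repeat the following step: if $N\ge n$, perform a round on all peers with $\tau=\tau_0$, and otherwise wait one unit of time. The stage ends at the first band time, even if a round is in progress. It fails if there is none by time $T_2$.

To bound the chance of failure, imagine that the rule is continued through band times, for all steps begun before $T_2$. The mean of $\int N\,dt$ over a waiting step is at most $2n$. Over an ordinary round it is at most $4C_1N\log K$, which by Lemma \ref{lem:round} is at most $64C_1\log K$ times the mean number of downloads in the round. Over a club round it is at most $KN/2$, which is at most $8K$ times the mean number of departures. The mean number of peers ever present is at most $4nL$, and each makes at most $K$ downloads. So the integral of $N$ over all these steps has mean $O(nT_2\log K)$.

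If there is no band time, \eqref{eq:band} gives $\int_0^{T_2}N\,dt\ge nT_2L/5$. Since $L=\log^2K$, Markov's inequality shows that the stage fails with probability $o(1)$.

{\em Stage 3: restoring every piece.} Measure time from the end of Stage 2. Let $T_3$ be the first grid time after $2K+C_2K\log K$, with $C_2$ chosen below. At each grid time $t<T_3$, mark the peers that lack at most $m$ pieces. Perform rounds with $\tau=m$ on the marked peers still present, until fewer than $\eta n$ remain or time $t+\eta K$ is reached. Marked peers have weight zero, so the transitions forced in these rounds never lower any $W_i$.

The sum of $m+K-|c|$ over the marked peers still present is at most $8mnL$. On average, an ordinary round lowers it by at least $\eta n/16$ in time at most $C_1\log^4K$, and a club round lowers it by at least $m\eta n/16$ in time $m$. So the mean time needed is $O(mL\log^4K)=O(K/\log^4K)$. By Markov's inequality, with probability $1-o(1)$ all the $O(\log K)$ grid intervals before $T_3$ are clearing.

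Let $\zeta_k$ be the first band time at or after $3kK$, so that $\zeta_0=0$. With probability $1-o(1)$, the conclusion of Lemma \ref{lem:hop} holds for all $\zeta_k\le T_3$, and that of Lemma \ref{lem:regular} holds for all grid times in $[2K,T_3+3K]$. In particular the state is diverse on $[0,10K]$. Suppose it is diverse on $[0,(3k+10)K]$ and $(3k+10)K<T_3$. Then it is regular on $[2K,(3k+10)K]$. If $[(3k+3)K,(3k+6)K]$ contained no band time, \eqref{eq:band} would give $N\ge5n/4$ at its end, contradicting regularity. So $\zeta_{k+1}$ lies in that interval, and the state is diverse on $[0,(3k+13)K]$. By induction, with probability $1-o(1)$ the state is diverse on $[0,T_3]$ and regular on $[2K,T_3]$.

One more intervention is made at time $2K$, before the marking, if the state is then regular. For each piece $i$ with $W_i<\delta n$, force $h_0$ downloads of $i$ by peers with at most $K/2$ pieces, using no peer twice. By \eqref{eq:profile} at least $n/4$ peers are always eligible. After $j$ forced downloads of $i$, the next has rate at least $(u+j)/(8K)$. As in Lemma \ref{lem:round}, the average price is $O(\log K)$. Afterwards $W_i\ge h_0/3$ for every $i$.

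Now apply Lemma \ref{lem:drift} with $f(x)=1/(x+10^4)$. Since $H_i\ge2W_i/3$, it gives $Qf(W_i)\le-(\kappa/K)f(W_i)$. Let $\sigma_i$ be the first time after the intervention that $W_i\ge3\delta n$ or regularity fails. Then $e^{\kappa t/K}f(W_i)$ is a supermartingale up to $\sigma_i$, and
\[
P\{\sigma_i>T_3\}\le K^{-\kappa C_2}\,\frac{3\delta n+10^4}{h_0/3+10^4}\le K^{5-\kappa C_2}.
\]
Choose $C_2$ to make this at most $K^{-2}$. With probability $1-o(1)$, every $W_i$ then reaches $3\delta n$ by time $T_3$. By Corollary \ref{cor:cross} with $j=2$, w.o.p.\ it stays at or above $2\delta n$ from then until $T_3+3K$, as long as the state is regular.

Stop all assistance at time $T_3$. The induction in the proof of Lemma \ref{lem:persist} shows that the state stays robust on $[T_3,T_3+3K]$. In that induction, diversity and clearing before $T_3$ have just been established, and after $T_3$ they follow from health and \eqref{eq:clear}.

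{\em Conclusion.} With probability at least $1/2-o(1)$, the assisted process ends with a robust interval of length $3K$ in which nothing is forced. It does so within time $CK^3$, with at most $Cn$ forced transitions, at a total price of at most $C_0M\log K/K+n/\sqrt K$. Since $n\ge uK$, Lemma \ref{lem:price} gives the result.
\end{proof}

This completes the proof of Proposition \ref{prop:main}.

\section{Generalization and Discussion}\label{sec:disc}

\subsection{Other Piece Selection Policies}

A piece selection policy is {\em useful} if it transfers a needed piece whenever the uploader has one; the choice may depend on the whole state. Without a cap, all useful policies have the same stability threshold \cite{HZ}. With a cap they differ. Under each of them the empty state is reachable from every state, so the loss system has a unique equilibrium.

\begin{prop}
(i) Under the assumptions of Proposition \ref{prop:main}(i), the loss system has throughput at most $(1+\epsilon/2)U_s$ for every useful policy.

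(ii) Under the sequential policy, which always transfers the lowest-numbered useful piece, the loss system has throughput at most $U_s$ for all $K,\lambda,\mu$ and $M$.
\end{prop}

\begin{proof}
The throughput bound in Section \ref{sec:bad} uses no property of the policy other than usefulness. For (ii), in every state reachable from the empty one, each peer holds an initial segment of the pieces. So no peer holds piece $K$, and every departure takes an upload by the seed.
\end{proof}

In the range of Proposition \ref{prop:main}(ii), random selection therefore serves almost all arrivals, while sequential selection serves at most a fraction $U_s/\lambda$ of them.

\subsection{Choosing the Cap}

The controller needs no information about pieces, and only a rough idea of the arrival rate. By Proposition \ref{prop:main}(ii), for $K\ge K_0$ a single cap $M$ with $\beta=\gamma U_s$ works for all $\lambda\ge U_s$ such that
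\[
\frac{\mu M\log K}{aK^2}\le\lambda\le\frac{\mu M}{K\log^3K}.
\]
The two ends of this range differ by a factor of $aK/\log^4K$.

\subsection{Limits of the Result}

The constant $K_0$ that the proof yields is very large, and we make no claim about files with few pieces. The result concerns equilibrium. Our bound on the time to recover from a bad state is exponential in $M\log K/K+n/\sqrt K$, so the rare episodes of the syndrome may be long. Caps between $n$ and $n\log^3K$, and caps between $anK/\log K$ and $nK\log^3n$, are not covered. Neither is the fixed-population model of \cite{SLMT}, in which a departing peer is replaced at once, because Lemma \ref{lem:regular} relies on admissions being evenly spread in time.

\section{Appendix}

\subsection{Clock comparison and tail bounds}

Suppose $g$ peers are tagged at a stopping time, and each makes downloads of a specified kind at rate at least $r$ whenever some adapted condition holds. Thin these downloads to rate $r$, and add independent ticks while the condition fails. Since no two peers download at the same instant, the result is $g$ independent Poisson clocks of rate $r$. Each tick made while the condition holds is a download of the specified kind. Upper bounds on rates are handled in the same way. To count the clocks that misbehave, we use Poisson tail bounds and
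\begin{equation}\label{eq:bin}
P\{\mathrm{Bin}(g,\rho)\ge k\}\le(eg\rho/k)^k\qquad(k\ge g\rho).
\end{equation}

We also use Kingman's bound, in the continuous-time form given in the appendix of \cite{HZ}. If a c\`adl\`ag process $X$ has stationary independent increments, with $X_0=0$, $E[X_1]<0$ and finite variance, then for $b>0$
\begin{equation}\label{eq:kingman}
P\{\sup_tX_t\ge b\}\le\frac{\mathrm{Var}(X_1)}{2b\,|E[X_1]|}.
\end{equation}

\subsection{The number of young peers}

\begin{lemma}\label{lem:young}
In the loss system, or in the modified process of Section \ref{sec:bad}, fix a piece and let $\sigma$ be the first time that $Y>N/2$. Then
\[
P\{Y_t\ge Y_0+y\text{ for some }t\le\min(\sigma,T)\}\le(1+T)e^{3n}2^{-y}.
\]
\end{lemma}

\begin{proof}
The argument is that of \cite{HZ}. Before $\sigma$, a young peer downloads from the one club at rate at least $1/2$, and it stops being young after at most $K-1$ such downloads. So the young peers that arrive after time $0$ are dominated by an initially empty $M/GI/\infty$ queue with mean service time at most $2K$. Lengthen each service by one unit. The population of the new queue at an integer time bounds that of the old one over the preceding unit of time. It is Poisson with mean at most $3n$, so it is at least $y$ with probability at most $e^{3n}2^{-y}$.
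\end{proof}

\subsection{Splitting a group of identical peers}

\begin{lemma}\label{lem:split}
Let $G$ be a set of $g$ peers, more than $g/2$ of which start with the same type $c$, where $|c|\le K-2$. Let $R_t$ be the number of the latter that have downloaded at least once and are still present, counting $R_0$ that are forced to download once at time zero. Let $v_t$ be the download rate of a peer of type $c$. Let $\sigma$ be a stopping time before which fewer than $g/8$ members of $G$ have downloaded and $v_t\ge\theta(R_t+2)/g$, for some $\theta>0$. Then
\[
E[\sigma]\le\frac8\theta\log\frac{g+1}{R_0+1}.
\]
\end{lemma}

\begin{proof}
Before $\sigma$, at least $3g/8$ members still have type $c$, and one download does not make them depart. So $R$ increases at rate at least $3gv/8$. The peers counted by $R$ hold supersets of $c$, so each downloads at rate at most $v$, and $R$ decreases at rate at most $gv/8$. Let $\phi(R)=\sum_{r=0}^{R-1}1/(r+2)$. Its drift is at least
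\[
\frac{gv}8\Big(\frac3{R+2}-\frac1{R+1}\Big)\ge\frac{gv}{8(R+2)}\ge\frac\theta8 .
\]
Since $\phi(g)-\phi(R_0)\le\log((g+1)/(R_0+1))$, optional stopping gives the bound.
\end{proof}

\subsection{From prices to probabilities}

\begin{lemma}\label{lem:price}
Let $\mathcal E$ be a set of paths of an assisted process, up to a stopping time, on which the duration is at most $T$, at most $k$ transitions are forced, and the total price is at most $\Lambda$. Then with probability at least $\frac12e^{-\Lambda}P(\mathcal E)$, the original process follows a path in $\mathcal E$, with a holding time inserted before each forced transition, and completes it by time $T+2k/u$.
\end{lemma}

\begin{proof}
Run the original process. Whenever the rules call for a forced transition, stop the clock and wait for the next transition. It is of the required kind with probability $e^{-\text{price}}$, and in that case it has the law of the forced transition. So, on the event that every request is met, the law of the path is the assisted law multiplied by $e^{-\text{total price}}$. Given the path, each inserted holding time is exponential with mean at most $1/u$, because the total rate is at least $\min(\lambda,u)=u$. By Markov's inequality their sum is at most $2k/u$ with conditional probability at least $1/2$.
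\end{proof}

\subsection{The mean drift criterion}

The waiting system is a quasi-birth-and-death process, whose level is the list length and whose phase is the state of the swarm. We use the following standard result \cite[Theorem 3.1.1]{Neuts}.

\begin{lemma}\label{lem:qbd}
Consider an irreducible Markov process on pairs consisting of a level in $\{0,1,\dots\}$ and a phase in a finite set. Suppose that the level changes by at most one at a time, and that the rates do not depend on the level, except that downward transitions are absent at level zero. Suppose that the phase process defined by the rates at positive levels is irreducible. Then the process is positive recurrent if and only if the mean drift of the level, under the equilibrium of that phase process, is negative. In that case the equilibrium level has a geometrically bounded tail.
\end{lemma}

\end{document}
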